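# Nonsmooth Matrix Valued Functions Defined by Roots of Positive Semidefinite Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** D. Sun and J. Sun showed that $g(\sqrt{AA^T})$ inherits Lipschitz continuity, differentiability and semismoothness from an even scalar function $g$. We extend their theorem to $g\big((\sum_k Q_k(x)^{p/2})^{1/p}\big)$, where $1<p\le2$ and the $Q_k$ are arbitrary $C^2$ mappings into the semidefinite cone or any other symmetric cone. No factorization of the $Q_k$ is assumed. In particular, the square root of every cone valued mapping of class $C^{3,1}$ is strongly semismooth, and $C^{3,1}$ cannot be replaced by $C^{3,\alpha}$ with $\alpha<1$. For quadratic $Q_k$ we obtain a sharp dimension-free Lipschitz bound. On every nonpolyhedral symmetric cone, the $p$-norm Fischer-Burmeister function is shown to be semismooth of exact worst-case order $\min\{p-1,2/p-1\}$ for $1<p<2$, strongly semismooth for $p=2$, and not locally Lipschitz for $p>2$.

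**Keywords:** matrix square root, strong semismoothness, Glaeser inequality, symmetric cone, Fischer-Burmeister function

**AMS subject classifications:** 90C33, 90C22, 49J52, 15A60, 17C20

## 1 Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra of rank $r$, with product $\circ$, identity $e$ and cone of squares $\mathcal K$ [10]. We use the inner product $\langle a,b\rangle:=\operatorname{tr}(a\circ b)$ and its norm, and write $a\succeq b$ if $a-b\in\mathcal K$. The main example is the space $\mathcal S^n$ of real symmetric matrices, with $X\circ Y=(XY+YX)/2$, the Frobenius norm and the semidefinite cone. Each $a\in\mathbb V$ has a spectral decomposition

$$a=\lambda_1c_1+\dots+\lambda_rc_r, \tag{1}$$

where $c_1,\dots,c_r$ are orthonormal primitive idempotents with sum $e$. A scalar function $f$ defines Löwner's operator $f^{\mathbb V}(a):=\sum_if(\lambda_i)c_i$. The absolute value $|a|$ and the powers of $a\in\mathcal K$ are understood in this sense.

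For an even function $g$ and a real matrix $A$ with $n$ rows, Sun and Sun [20] consider

$$G^{\rm mat}(A):=g^{\mathcal S^n}\big(\sqrt{AA^T}\big). \tag{2}$$

Their main result [20, Thm. 3.4] transfers eight properties from $g$ to $G^{\rm mat}$, ranging from continuity to strong semismoothness. A Lipschitz constant $\kappa$ of $g$ becomes $\sqrt2\kappa$. Their motivation is the case $p=2$ of the Fischer-Burmeister function

$$\phi_p(x,y):=x+y-(|x|^p+|y|^p)^{1/p},\qquad x,y\in\mathbb V. \tag{3}$$

They prove that $\phi_2$ is strongly semismooth for the semidefinite and second order cones; see also [21]. Strong semismoothness is the property behind the quadratic convergence of the nonsmooth Newton method [19].

This work has been extended in several directions. Ding, Sun, Sun and Toh [8, 9] treat spectral operators, which apply a vector function to all eigenvalues or singular values of a matrix. Löwner's operator on Jordan algebras is studied in [22]. Kong, Tunçel and Xiu [14] prove that $\phi_2$ is Lipschitz continuous on Euclidean Jordan algebras. Chang, Chen and Pan [6] obtain its strong semismoothness for complex and quaternion Hermitian matrices by embedding them into real ones. For the second order cone, Pan, Kum, Lim and Chen [17] show that $\|\phi_p\|^2$ is smooth if $1<p<4$.

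The general theorems of [9, 22] on semismoothness need a locally Lipschitz generating function, so they do not apply directly to a square root at a singular matrix. In [20] this difficulty is avoided by working with the factor $A$. However, a smooth positive semidefinite mapping need not have a differentiable factor, even if it is quadratic (Example 5.1).

The purpose of this paper is to do without the factor and, at the same time, to allow other exponents. Let $\Omega$ be an open subset of a Euclidean space $\mathbb X$, let $Q_1,\dots,Q_m:\Omega\to\mathcal K$, and let $1<p\le2$. We study

$$S(x):=\sum_{k=1}^mQ_k(x)^{p/2},\qquad Z(x):=S(x)^{1/p},\qquad G(x):=g^{\mathbb V}(Z(x)). \tag{4}$$

The function (2) is the case $m=1$, $p=2$, $Q_1(A)=AA^T$. Under explicit smoothness assumptions on the $Q_k$, Theorem 3.8 transfers all eight properties from $g$ to $G$. If the $Q_k$ are of class $C^{3,1}$ and $g$ is strongly semismooth, then $G$ is semismooth of order

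$$\gamma_p:=\begin{cases}\min\{p-1,\ 2/p-1\},&1<p<2,\\ 1,&p=2.\end{cases} \tag{5}$$

Section 4 applies the theorem to (3) and shows that this order is exact, including its jump at $p=2$. Section 5 shows that the Hölder exponents in the assumptions and the Lipschitz constant are also optimal.

Some special cases are classical. Lipschitz continuity of $\sqrt Q$ goes back to Glaeser's inequality [13] for scalars, and to Freidlin [12] and Phillips and Sarason [18] for matrices. For scalar $p$th roots see [16]. A nonnegative scalar $C^{3,1}$ function is locally a sum of squares of $C^{1,1}$ functions, by the construction of Fefferman and Phong [11], and this gives the strong semismoothness of its square root. That decomposition fails for matrices [7, 15]. The constant $\sqrt2$ for $\sqrt{AA^T}$ is due to Araki and Yamagami [1]. Locally Lipschitz semialgebraic mappings are semismooth of some unspecified positive order [3], and expansions of roots at singular matrices are given in [5]. To our knowledge, the semismoothness results for general $Q_k$, and the sharp orders and constants for $p<2$, are new already for $\mathbb V=\mathcal S^n$.

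## 2 Basic Concepts and Properties

### 2.1 Semismoothness

A mapping is of class $C^{j,\alpha}$ if its derivatives of order $j$ exist and are locally Hölder continuous with exponent $\alpha\in(0,1]$. We write $\partial\theta$ for Clarke's generalized Jacobian of $\theta$.

**Definition 2.1** *Let $\theta$ be Lipschitz continuous near $\bar x$ and directionally differentiable at $\bar x$. It is semismooth at $\bar x$ if, as $d\to0$,*

$$\sup_{V\in\partial\theta(\bar x+d)}\|\theta(\bar x+d)-\theta(\bar x)-Vd\|=o(\|d\|). \tag{6}$$

*It is $\gamma$-order semismooth at $\bar x$ if the left side is $O(\|d\|^{1+\gamma})$, and strongly semismooth if this holds with $\gamma=1$.*

The following facts can be found in [20, Props. 2.2 and 2.3] and [19, Lemma 2.2].

**Proposition 2.2** *For locally Lipschitz mappings and $0<\gamma\le1$, the following results hold:*

(i) *Semismoothness and $\gamma$-order semismoothness are preserved under composition;*

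(ii) *It suffices to verify (6), or its $\gamma$-order version, at points $\bar x+d$ of differentiability, with $V=\theta'(\bar x+d)$;*

(iii) *If the directional derivative $\theta'(x;h)$ exists, then it equals $Vh$ for some $V\in\partial\theta(x)$.*

We shall rescale curves to the three intervals

$$J_l:=[1-l/4,\ 1+l/4],\qquad l=1,2,3.$$

For a curve $w$ and $t>0$, we denote the curve $s\mapsto w(ts)$ by $w(t\,\cdot)$.

**Lemma 2.3** *Let $\theta$ be Lipschitz continuous near $\bar x$, with $\theta(\bar x)=0$. For each unit vector $h$ put $w_h(t):=\theta(\bar x+th)/t$, and assume that $w_h(0+)$ exists. Suppose that for all small $t>0$ and all unit $h$, the curve $w_h(t\,\cdot)$ has Lipschitz constant $\omega(t)$ on $J_1$. If $\omega(t)=o(1)$ (respectively, $O(t^\gamma)$), then $\theta$ is semismooth (respectively, $\gamma$-order semismooth) at $\bar x$.*

**Proof.** The limit $w_h(0+)$ is the directional derivative. If $\theta$ is differentiable at $\bar x+th$, then

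$$\|\theta(\bar x+th)-t\,\theta'(\bar x+th)h\|=t^2\|w_h'(t)\|\le t\,\omega(t).$$

Now use Proposition 2.2(ii). Q.E.D.

### 2.2 The Peirce decomposition

We recall some facts from [10, Chapters II–IV]. Let $L(a)b:=a\circ b$ and $P(a):=2L(a)^2-L(a^2)$. These operators are self-adjoint, $P(a)\mathcal K\subseteq\mathcal K$, and $(P(a)b)^{-1}=P(a^{-1})b^{-1}$ for invertible $a$ and $b$.

The decomposition (1) induces an orthogonal decomposition $\mathbb V=\bigoplus_{i\le j}\mathbb V_{ij}$ with $\mathbb V_{ii}=\Re c_i$, which we call the Peirce decomposition of $a$. On $\mathbb V_{ij}$, the operators $L(a)$ and $P(a)$ act as multiplication by $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$, respectively. The component of $d$ in $\mathbb V_{ij}$ is denoted by $d_{ij}$. From (1) we also have $\pm a\preceq\|a\|e$ and $\|a^2\|\le\|a\|^2$.

For $i<j$, the operator $P(c_i+c_j)$ is the orthogonal projection onto $\mathbb V_{ii}\oplus\mathbb V_{ij}\oplus\mathbb V_{jj}$. It preserves $\mathcal K$, and on $\mathcal K$ the norm is at most the trace. Hence $\|v_{ij}\|\le\langle v,c_i+c_j\rangle$ for $v\in\mathcal K$, and this is trivially true for $i=j$ as well. Taking $v=b\pm d$ gives

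$$b\pm d\succeq0\quad\Longrightarrow\quad\|d_{ij}\|\le\langle b,c_i+c_j\rangle. \tag{7}$$

### 2.3 Properties of Löwner's operator

If $f$ is $C^1$ near each eigenvalue of $a$, then $f^{\mathbb V}$ is $C^1$ near $a$. Its derivative at $a$ acts on $\mathbb V_{ij}$ as multiplication by the divided difference $f^{[1]}(\lambda_i,\lambda_j)$, which is $f'(\lambda_i)$ if $\lambda_i=\lambda_j$; see [22]. If $f$ is real analytic near each eigenvalue, then Cauchy's integral formula for the resolvent shows that $f^{\mathbb V}$ is real analytic near $a$.

The next result is essentially known [22]. We include a proof for completeness. It separates a smooth part from a nonsmooth part, as is done in [9].

**Proposition 2.4** *For $f:\Re\to\Re$ and $a,b\in\mathbb V$, the following results hold:*

(i) *If $f$ has Lipschitz constant $\kappa$ on a set containing the eigenvalues of $a$ and $b$, then $\|f^{\mathbb V}(a)-f^{\mathbb V}(b)\|\le\kappa\|a-b\|$;*

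(ii) *If $f$ is continuous, differentiable, locally Lipschitz, directionally differentiable, semismooth, or $\gamma$-order semismooth $(0<\gamma\le1)$ at each eigenvalue of $a$, then $f^{\mathbb V}$ has the same property at $a$. Directional differentiability holds in the sense of Hadamard.*

**Proof.** (i) Write $b=\sum_j\mu_jc_j'$. The matrix with entries $\langle c_i,c_j'\rangle$ is doubly stochastic, so

$$\|f^{\mathbb V}(a)-f^{\mathbb V}(b)\|^2=\sum_{i,j}(f(\lambda_i)-f(\mu_j))^2\langle c_i,c_j'\rangle.$$

Compare this with the same identity for $f(t)=t$.

(ii) For each distinct eigenvalue $\mu$ of $a$, let $\chi_\mu$ be the indicator function of a small interval around $\mu$. Let $E_\mu$ be Löwner's operator of $(t-\mu)\chi_\mu(t)$, and put $f_\mu(t):=f(\mu+t)-f(\mu)$. For $b$ near $a$,

$$f^{\mathbb V}(b)=\sum_\mu\big[f(\mu)\chi_\mu^{\mathbb V}(b)+f_\mu^{\mathbb V}(E_\mu(b))\big].$$

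Here $\chi_\mu^{\mathbb V}$ and $E_\mu$ are analytic near $a$, and $E_\mu(a)=0$. We may therefore assume that $a=0$ and $f(0)=0$.

Continuity is then clear, and local Lipschitz continuity follows from (i). If $\ell:=f'(0;\cdot)$ exists, then $f^{\mathbb V}(b)=\ell^{\mathbb V}(b)+o(\|b\|)$. The mapping $\ell^{\mathbb V}$ is Lipschitz and positively homogeneous, and it is linear if $\ell$ is. This proves both differentiability statements. Finally, if $f^{\mathbb V}$ is differentiable at $b=\sum_j\mu_jc_j'$, then differentiation along the ray through $b$ gives

$$f^{\mathbb V}(b)-(f^{\mathbb V})'(b)b=\sum_{\mu_j\ne0}\big(f(\mu_j)-\mu_jf'(\mu_j)\big)c_j'.$$

The semismoothness statements follow from Proposition 2.2(ii). Q.E.D.

We need two further facts about powers with exponent $\nu\in(0,1]$. First, for $0<y<1$, concavity of $y^{1-\nu}$ and convexity of $(1+y)^{\nu-1}$ give

$$\frac{1-y^\nu}{1-y}=1-y^\nu\,\frac{1-y^{1-\nu}}{1-y}\le1-(1-\nu)y\le(1+y)^{\nu-1}.$$

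By homogeneity and continuity, the divided difference of $t^\nu$ at $\lambda_i,\lambda_j>0$ is at most $(\lambda_i+\lambda_j)^{\nu-1}$. Thus a $C^1$ curve $u$ in the interior of $\mathcal K$ satisfies, in the Peirce decomposition of $u(s)$,

$$\|(u^\nu)'(s)_{ij}\|\le(\lambda_i+\lambda_j)^{\nu-1}\|u'(s)_{ij}\|. \tag{8}$$

Second, given $a\in\mathcal K$, choose $\eta>0$ smaller than all positive eigenvalues of $a$. Let $E$ and $F$ be Löwner's operators of $t\,1_{\{t<\eta\}}$ and $|t|^\nu1_{\{t\ge\eta\}}$, respectively. Both are analytic near $a$, and for $b\in\mathcal K$,

$$b^\nu=F(b)+E(b)^\nu,\qquad E(b)\in\mathcal K,\qquad E(a)=0. \tag{9}$$

We call (9) the *splitting of the $\nu$th power at $a$*.

## 3 Roots of Cone Valued Mappings

Throughout this section $1<p\le2$. The letter $C$ denotes constants that may change from line to line. They never depend on the unit direction $h$ or on the small parameter $t$.

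We begin with a form of Glaeser's inequality. The proof adapts the classical argument for square roots [12, 13, 18].

**Lemma 3.1** *Let $M>0$, and let $u$ be a $C^1$ curve in $\mathcal K$, defined on an interval $J$, such that*

$$u(s)+\tau u'(s)+M^p|\tau|^pe\succeq0\qquad\forall\,s\in J,\ \tau\in\Re. \tag{10}$$

*Then, in the Peirce decomposition of $u(s)$,*

$$\|u'(s)_{ij}\|\le3M(\lambda_i+\lambda_j)^{1-1/p}, \tag{11}$$

*and $u^{1/p}$ has Lipschitz constant $3rM$ on $J$.*

**Proof.** By (7), $\tau\|u'(s)_{ij}\|\le\lambda_i+\lambda_j+2M^p\tau^p$ for all $\tau>0$. Taking $\tau=(\lambda_i+\lambda_j)^{1/p}/M$, or letting $\tau\downarrow0$ if $\lambda_i+\lambda_j=0$, proves (11).

For $\varepsilon>0$, the curve $u+\varepsilon e$ also satisfies (10). By (8) and (11), every Peirce component of $((u+\varepsilon e)^{1/p})'$ has norm at most $3M$. There are at most $r^2$ components, and they are orthogonal. Let $\varepsilon\downarrow0$. Q.E.D.

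For a $C^1$ curve on an interval $J$, define

$$[u]_{p,J}:=\sup_{s\in J}\|u'(s)\|+\sup_{s\ne s'\in J}\frac{\|u'(s)-u'(s')\|}{|s-s'|^{p-1}}.$$

It is important that the bounds in the next lemma involve only this seminorm, and not the size of $u$.

**Lemma 3.2** *For $M>0$, the following results hold:*

(i) *If $u:J_2\to\mathcal K$ and $[u]_{p,J_2}\le M^p$, then $u^{1/p}$ has Lipschitz constant $12rM$ on $J_1$;*

(ii) *If $u:J_3\to\mathcal K$ and $[u]_{2,J_3}\le M^2$, then $u^{p/2}$ is $C^1$ on $J_2$ and $[u^{p/2}]_{p,J_2}\le CM^p$, where $C$ depends only on $r$ and $p$.*

**Proof.** Suppose that $u:J_{l+1}\to\mathcal K$ satisfies $[u]_{p,J_{l+1}}\le M^p$, and let $s\in J_l$. If $|\tau|\le1/4$, then

$$0\preceq u(s+\tau)\preceq u(s)+\tau u'(s)+M^p|\tau|^pe.$$

If $|\tau|>1/4$, then $\|\tau u'(s)\|\le(4M)^p|\tau|^p$. So (10) holds on $J_l$ with $4M$ in place of $M$. With $l=1$, this proves (i).

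In (ii) we may assume that $p<2$ and, by scaling, that $M=1$. For $\rho>0$, put

$$y:=u+\rho^2e,\qquad R_\rho:=\rho^2y^{-1},\qquad v:=P(y^{-1/2})u'.$$

The first paragraph and (11), both with exponent $2$, give on $J_2$

$$\|v_{ij}\|\le\frac{12\sqrt{\lambda_i+\lambda_j}}{\sqrt{(\lambda_i+\rho^2)(\lambda_j+\rho^2)}}\le\frac{12}{\rho}.$$

Since $\|P(y^{-1/2})\|\le\rho^{-2}$, we also have $\|v\|\le\rho^{-2}$. Expanding the identity

$$(y+d)^{-1}=P(y^{-1/2})\big(e+P(y^{-1/2})d\big)^{-1}$$

in a geometric series, we obtain

$$(y^{-1})'=-P(y^{-1/2})v,\qquad(y^{-1})''=2P(y^{-1/2})v^2-P(y^{-1})u''\quad\text{a.e.}$$

Consequently $\|R_\rho''\|\le C\rho^{-2}$ a.e. on $J_2$, and for $s,s'\in J_2$,

$$\|R_\rho'(s)\|\le C\min\{\rho^{-1},\rho^{-2}\},\qquad\|R_\rho'(s)-R_\rho'(s')\|\le C\min\{\rho^{-1},|s-s'|\rho^{-2}\}.$$

By scaling, $t^{p/2}=\kappa_p\int_0^\infty t(t+\rho^2)^{-1}\rho^{p-1}d\rho$ for $t\ge0$, with a constant $\kappa_p>0$. Therefore

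$$u^{p/2}=\kappa_p\int_0^\infty(e-R_\rho)\,\rho^{p-1}d\rho.$$

Because $1<p<2$, the first bound on $R_\rho'$ is integrable against $\rho^{p-1}d\rho$. We may thus differentiate under the integral, and $\|(u^{p/2})'\|\le C$. Splitting the integral at $\rho=|s-s'|$, the second bound gives

$$\|(u^{p/2})'(s)-(u^{p/2})'(s')\|\le C|s-s'|^{p-1}.$$

This proves (ii). Q.E.D.

From now on in this section, $Q_1,\dots,Q_m:\Omega\to\mathcal K$ are of class $C^{1,1}$, and $S$ and $Z$ are defined by (4).

**Proposition 3.3** *The mapping $S$ is continuously differentiable and $Z$ is locally Lipschitz continuous. Moreover, for $x$ near any given $\bar x\in\Omega$, unit $h$ and small $|t|$,*

$$\|S'(x+th)h-S'(x)h\|\le C|t|^{p-1}. \tag{12}$$

**Proof.** Fix a small $\delta>0$. For $\|x-\bar x\|\le\delta$, the curves $u_k(s):=Q_k(x+\delta(s-1)h)$ satisfy $[u_k]_{2,J_3}\le C$, uniformly in $x$ and $h$. Lemma 3.2(ii) gives $[\sum_ku_k^{p/2}]_{p,J_2}\le C$. Hence the continuous quotients $(S(x+th)-S(x))/t$ converge as $t\to0$, uniformly in $x$. So $S$ has continuous partial derivatives, and (12) holds. Lemma 3.2(i) gives $\|Z(x+th)-Z(x)\|\le C|t|$ for $|t|\le\delta/4$. Q.E.D.

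The constants above depend on the rank, but the global bound below does not. In its proof, the device of testing against the idempotents of $L(q)^{-1}d$ is borrowed from the treatment of quantum Fisher information in [4].

**Proposition 3.4** *Let $\Omega=\mathbb X$. Suppose that $h\in\mathbb X$ and $b_1,\dots,b_m\in\mathbb V$ satisfy*

$$Q_k(x+\tau h)\preceq Q_k(x)+\tau Q_k'(x)h+\tau^2b_k\qquad\forall\,x\in\mathbb X,\ \tau\in\Re,\ k=1,\dots,m. \tag{13}$$

*Then, for every $x\in\mathbb X$,*

$$\|Z(x+h)-Z(x)\|\le\sqrt2\,m^{1/p-1/2}\Big(\sum_{k=1}^m\operatorname{tr}b_k\Big)^{1/2}. \tag{14}$$

**Proof.** Replacing $Q_k$ by $Q_k+\varepsilon e$ and letting $\varepsilon\downarrow0$ at the end, we may assume that all values lie in the interior of $\mathcal K$. Then $Z$ is $C^1$, and it suffices to bound $Z'(x)h$ at every $x$.

Fix $k$, and put $q:=Q_k(x)$ and $d:=Q_k'(x)h$. By (13), $\xi^2q-\xi d+b_k\succeq0$ for all $\xi\ne0$, and hence also for $\xi=0$. Let $v:=\frac12L(q)^{-1}d$ have the spectral decomposition $\sum_i\xi_ic_i'$. Take the inner product of the inequality for $\xi=\xi_i$ with $c_i'$, and sum over $i$. This gives

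$$\langle q,v^2\rangle-\langle d,v\rangle+\operatorname{tr}b_k\ge0.$$

Since $\langle q,v^2\rangle=\langle q\circ v,v\rangle=\frac12\langle d,v\rangle$, we obtain, in the Peirce decomposition of $q$,

$$\sum_{i\le j}\frac{\|d_{ij}\|^2}{\lambda_i+\lambda_j}=\langle d,v\rangle\le2\operatorname{tr}b_k. \tag{15}$$

Put $\zeta:=1-1/p\in(0,1/2]$ and $\mathcal L_k:=2L(q^{p/2})$. Let $D_k$ be the derivative of $Q_k^{p/2}$ at $x$ in the direction $h$. On $\mathbb V_{ij}$, the operator $\mathcal L_k$ is multiplication by $\lambda_i^{p/2}+\lambda_j^{p/2}\ge(\lambda_i+\lambda_j)^{p/2}$. Since $p\zeta=p-1$, (8) and (15) yield

$$\|\mathcal L_k^{-\zeta}D_k\|^2\le\sum_{i\le j}(\lambda_i+\lambda_j)^{1-p}(\lambda_i+\lambda_j)^{p-2}\|d_{ij}\|^2\le2\operatorname{tr}b_k.$$

Let $\mathcal L:=\sum_k\mathcal L_k=2L(S(x))$. By (8) again, $\|Z'(x)h\|\le\|\mathcal L^{-\zeta}\sum_kD_k\|$. The function $t^{2\zeta}$ is operator concave [2, Chapter V], so

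$$\sum_k\mathcal L_k^{2\zeta}\preceq m^{1-2\zeta}\mathcal L^{2\zeta}$$

as self-adjoint operators on $\mathbb V$. For any unit $w\in\mathbb V$, it follows that $\sum_k\|\mathcal L_k^\zeta\mathcal L^{-\zeta}w\|^2\le m^{1-2\zeta}$. The Cauchy-Schwarz inequality now gives

$$\Big\langle w,\mathcal L^{-\zeta}\sum_kD_k\Big\rangle=\sum_k\langle\mathcal L_k^\zeta\mathcal L^{-\zeta}w,\ \mathcal L_k^{-\zeta}D_k\rangle\le m^{1/2-\zeta}\Big(2\sum_k\operatorname{tr}b_k\Big)^{1/2}.$$

As $1/2-\zeta=1/p-1/2$, this proves (14). Q.E.D.

We turn to semismoothness. If a differentiable mapping $N$ with values in $\mathcal K$ vanishes at $\bar x$, then $N'(\bar x)=0$, because $\mathcal K$ contains no line. For a unit vector $h$ and small $t>0$, put

$$n(t):=N(\bar x+th),\qquad\Phi(t):=n(t)/t^2. \tag{16}$$

The key observation is that $\Phi$ is again cone valued. Hence the Lipschitz estimates above apply to $\sqrt\Phi$, which is the difference quotient of $\sqrt N$.

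**Lemma 3.5** *Let $N$ be $\mathcal K$-valued and of class $C^{1,1}$ near $\bar x$, with $N(\bar x)=0$. Then $\|\Phi(t)\|\le C$, and the following results hold:*

(i) *If $N'$ is directionally differentiable at $\bar x$, then $\Phi(0+)$ exists;*

(ii) *If $N'$ is semismooth (respectively, $2\gamma$-order semismooth, $0<\gamma\le1/2$) at $\bar x$, then $[\Phi(t\,\cdot)]_{2,J_3}\le\omega(t)^2$, where $\omega$ does not depend on $h$ and $\omega(t)=o(1)$ (respectively, $O(t^\gamma)$).*

**Proof.** Boundedness follows from $\|n'(t)\|\le Ct$. In case (i), $n'(t)/t$ has a limit as $t\downarrow0$, and integration shows that $\Phi(0+)$ is half of that limit.

In case (ii), the Lipschitz curve $t\mapsto N'(\bar x+th)$ is differentiable almost everywhere. By Proposition 2.2(iii),

$$\|tn''(t)-n'(t)\|\le t\,\epsilon(t)\quad\text{a.e.},$$

where $\epsilon$ is positive, nondecreasing, independent of $h$, and $o(1)$ (respectively, $O(t^{2\gamma})$). Since $(tn'-2n)'=tn''-n'$, we also have $\|tn'-2n\|\le t^2\epsilon(t)$. Now

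$$t\Phi'=\frac{tn'-2n}{t^2},\qquad t^2\Phi''=\frac{t(tn''-n')-3(tn'-2n)}{t^2}.$$

Therefore $[\Phi(t\,\cdot)]_{2,J_3}\le C\epsilon(2t)$. Q.E.D.

This lemma leads to orders up to $1/2$. To go further, we use the positivity of $\Phi$ on both sides of $t=0$.

**Lemma 3.6** *Let $N$ be $\mathcal K$-valued and of class $C^{3,\alpha}$ near $\bar x$, with $0<\alpha\le1$ and $N(\bar x)=0$. Then $\sqrt N$ is $\frac{1+\alpha}2$-order semismooth at $\bar x$.*

**Proof.** Fix a small $\delta\in(0,1]$. By Taylor's formula, (16) extends to a continuous curve $\Phi:[-\delta,\delta]\to\mathcal K$ of the form $\Phi(t)=a+tb+\psi(t)$. Here $\|b\|\le C$, $\psi(0)=0$, and

$$\|\psi^{(j)}(t)\|\le C|t|^{1+\alpha-j},\qquad t\ne0,\quad j=0,1,2.$$

We claim that for $0<t\le\delta/2$,

$$\Phi(t)+\tau\Phi'(t)+Ct^{\alpha-1}\tau^2e\succeq0\qquad\forall\,\tau\in\Re. \tag{17}$$

Suppose first that $|\tau|\le\delta/2$. Then $\Phi(t+\tau)\succeq0$, so it suffices to show that

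$$\|\psi(t+\tau)-\psi(t)-\tau\psi'(t)\|\le Ct^{\alpha-1}\tau^2.$$

For $|\tau|\le t/2$ this follows from the bound on $\psi''$. For $|\tau|>t/2$, each of the three terms is $O(|\tau|^{1+\alpha})$, and $|\tau|^{1+\alpha}\le2t^{\alpha-1}\tau^2$. If instead $|\tau|>\delta/2$, then $\|\tau\Phi'(t)\|\le C\tau^2\le Ct^{\alpha-1}\tau^2$, while $\Phi(t)\succeq0$. This proves (17).

By (17), for small $t$ the curve $\Phi(t\,\cdot)$ satisfies (10) on $J_1$, with exponent $2$ and $M^2=Ct^{1+\alpha}$. By Lemma 3.1, $\sqrt{\Phi(t\,\cdot)}$ has Lipschitz constant $Ct^{(1+\alpha)/2}$ on $J_1$. Since $\sqrt N$ is locally Lipschitz by Proposition 3.3, Lemma 2.3 applies. Q.E.D.

For $0<\gamma\le1$, we say that *condition $(H_\gamma)$ holds at $\bar x$* if

- $\gamma\le1/2$ and each $Q_k'$ is $2\gamma$-order semismooth at $\bar x$; or
- $\gamma>1/2$ and each $Q_k$ is of class $C^{3,2\gamma-1}$ near $\bar x$.

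The first case includes mappings of class $C^{2,2\gamma}$.

**Proposition 3.7** *For $\bar x\in\Omega$, the following results hold:*

(i) *If each $Q_k'$ is directionally differentiable at $\bar x$, then so is $Z$;*

(ii) *If each $Q_k'$ is semismooth at $\bar x$, then so is $Z$;*

(iii) *If $(H_\gamma)$ holds at $\bar x$, then $Z$ is $\min\{\gamma,\gamma_p\}$-order semismooth at $\bar x$.*

**Proof.** The splitting (9) of the $(1/p)$th power at $S(\bar x)$ gives

$$Z=F\circ S+W,\qquad W:=(E\circ S)^{1/p},\qquad W(\bar x)=0. \tag{18}$$

By Proposition 3.3, $F\circ S$ is $C^1$ and $W$ is Lipschitz near $\bar x$. By (12), $F\circ S$ is $(p-1)$-order semismooth at $\bar x$. It remains to study $W$. By the chain rule and Proposition 2.2(i), each hypothesis on the $Q_k$ is preserved under sums and under composition with an analytic outer mapping.

*Case $p=2$.* The mapping $N:=E\circ S$ satisfies the same hypothesis as the $Q_k$, and $W(\bar x+th)/t=\sqrt{\Phi(t)}$. Part (i) follows from Lemma 3.5(i). Part (ii), and part (iii) for $\gamma\le1/2$, follow from Lemmas 3.5(ii), 3.2(i) and 2.3. For $\gamma>1/2$, use Lemma 3.6.

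*Case $1<p<2$.* Here $\gamma_p\le\sqrt2-1<1/2$, and $(H_\gamma)$ implies $(H_{1/2})$ when $\gamma>1/2$. So we may assume that $\gamma\le1/2$ in (iii).

Split the $(p/2)$th power at each $Q_k(\bar x)$. Near $\bar x$ this gives $S=B+\sum_kN_k^{p/2}$, where $B$ is of class $C^{1,1}$. Each $N_k$ is $\mathcal K$-valued, vanishes at $\bar x$, and satisfies the same hypothesis as $Q_k$. Let $\Phi_k$ be the curve (16) of $N_k$. Then

$$S(\bar x+th)=B(\bar x+th)+t^p\Psi(t),\qquad\Psi:=\sum_k\Phi_k^{p/2}.$$

By Lemma 3.5, $\Psi$ is bounded and $\Psi(0+)$ exists. As $p>1$, the mappings $S$ and $B$ have the same value and derivative at $\bar x$. The cone valued $C^1$ mapping $E\circ S$ vanishes at $\bar x$, and hence so does its derivative. The same is then true of $E\circ B$. Thus $\beta(t):=t^{-p}E(B(\bar x+th))$ satisfies

$$\|\beta^{(j)}(t)\|\le Ct^{2-p-j},\qquad j=0,1,2\quad(\text{a.e. for }j=2). \tag{19}$$

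By the fundamental theorem of calculus,

$$\Theta(t):=t^{-p}E(S(\bar x+th))=\beta(t)+T(t)\Psi(t),$$

where

$$T(t):=\int_0^1E'\big((1-\xi)B(\bar x+th)+\xi S(\bar x+th)\big)\,d\xi.$$

The curve $\Theta$ is $\mathcal K$-valued, $W(\bar x+th)/t=\Theta(t)^{1/p}$, and $\Theta(0+)=E'(S(\bar x))\Psi(0+)$ exists. This proves (i).

Under the hypothesis of (ii) or (iii), Lemmas 3.5(ii) and 3.2(ii) give

$$[\Psi(t\,\cdot)]_{p,J_2}\le C\omega(t)^p,$$

with $\omega(t)=o(1)$ or $O(t^\gamma)$, respectively. By (19), $[\beta(t\,\cdot)]_{p,J_2}\le Ct^{2-p}$. By Proposition 3.3, $T$ and $T'$ are bounded and $T'$ is Hölder continuous with exponent $p-1$, uniformly in $h$. Hence $[T(t\,\cdot)]_{p,J_2}\le Ct$.

Since $J_2$ has length one, the seminorm $[\,\cdot\,]=[\,\cdot\,]_{p,J_2}$ obeys the product rule

$$[uv]\le\|u\|_\infty[v]+[u]\,\|v\|_\infty+2[u][v].$$

Using $t\le t^{2-p}$ for $t\le1$, we conclude that

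$$[\Theta(t\,\cdot)]_{p,J_2}\le C\big(\omega(t)^p+t^{2-p}\big).$$

By Lemma 3.2(i), $\Theta(t\,\cdot)^{1/p}$ has Lipschitz constant $C(\omega(t)+t^{2/p-1})$ on $J_1$. Lemma 2.3 shows that $W$ is semismooth at $\bar x$, of order $\min\{\gamma,2/p-1\}$ in case (iii). Together with (18), this proves (ii) and (iii). Q.E.D.

We can now state the main result.

**Theorem 3.8** *Let $1<p\le2$, let $Q_1,\dots,Q_m:\Omega\to\mathcal K$ be of class $C^{1,1}$, and let $g:\Re\to\Re$ be even. Define $G$ by (4). Let $\bar x\in\Omega$, and let $\sigma_1,\dots,\sigma_r$ be the eigenvalues of $Z(\bar x)$. Then the following results hold:*

(i) *If $g$ is continuous at each $\sigma_i$, then $G$ is continuous at $\bar x$;*

(ii) *If $g$ is differentiable at each $\sigma_i$, then $G$ is differentiable at $\bar x$;*

(iii) *If $g$ is continuously differentiable near each $\sigma_i$, then $G$ is continuously differentiable near $\bar x$;*

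(iv) *If $g$ is Lipschitz continuous near each $\sigma_i$, then $G$ is Lipschitz continuous near $\bar x$;*

(v) *If $g$ has global Lipschitz constant $\kappa$, $\Omega=\mathbb X$, and (13) holds, then for all $x$,*
$$\|G(x+h)-G(x)\|\le\sqrt2\,\kappa\,m^{1/p-1/2}\Big(\sum_k\operatorname{tr}b_k\Big)^{1/2};$$

(vi) *If $g$ is directionally differentiable at each $\sigma_i$ and each $Q_k'$ is directionally differentiable at $\bar x$, then $G$ is directionally differentiable at $\bar x$;*

(vii) *If $g$ is semismooth at each $\sigma_i$ and each $Q_k'$ is semismooth at $\bar x$, for instance if each $Q_k$ is $C^2$, then $G$ is semismooth at $\bar x$;*

(viii) *If $0<\gamma\le1$, $g$ is $\gamma$-order semismooth at each $\sigma_i$, and $(H_\gamma)$ holds at $\bar x$, then $G$ is $\min\{\gamma,\gamma_p\}$-order semismooth at $\bar x$.*

**Proof.** We have $G=g^{\mathbb V}\circ Z$. Parts (i) and (iv) follow from Propositions 2.4(ii) and 3.3. Part (v) follows from Propositions 2.4(i) and 3.4. Parts (vi)–(viii) follow from Propositions 2.4(ii), 3.7 and 2.2(i).

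Parts (ii) and (iii) need a separate argument, because $Z$ need not be differentiable. Let $\eta$ and $W$ be those of the splitting (18). Put $g_0:=g-g(0)$, and define $\hat g(t):=g(0)$ for $t<\eta$ and $\hat g(t):=g(t^{1/p})$ for $t\ge\eta$. Comparing the two sides eigenvalue by eigenvalue gives

$$G=\hat g^{\mathbb V}\circ S+g_0^{\mathbb V}\circ W.$$

Since $S$ is $C^1$, the first term is differentiable at $\bar x$ in case (ii), and is $C^1$ near $\bar x$ in case (iii). If no $\sigma_i$ is zero, then $W=0$ near $\bar x$ and we are done.

Otherwise $g'(0)=0$, because $g$ is even. Since $W$ is Lipschitz and $W(\bar x)=0$, the second term is $o(\|x-\bar x\|)$. This proves (ii).

In case (iii), $G$ is differentiable near $\bar x$ by (ii). By Proposition 2.4(i), on the ball of radius $\rho$ about $\bar x$ the second term has Lipschitz constant at most $C\sup_{|t|\le C\rho}|g'(t)|$. This tends to zero with $\rho$, so $G'$ is continuous at $\bar x$. The same argument applies at every nearby point. Q.E.D.

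If $Q_k$ is a polynomial of degree at most two, then (13) holds with equality when $b_k$ is its quadratic part evaluated at $h$. For $Q_1(A)=AA^T$ and an increment $H$, this gives $\operatorname{tr}b_1=\|H\|_{\mathcal F}^2$. Thus the case $m=1$, $p=2$ recovers the eight inheritance properties of [20, Thm. 3.4], with the same constant $\sqrt2\kappa$. Taking $g(t)=|t|$ gives the following two consequences.

**Corollary 3.9** *If $Q:\Omega\to\mathcal K$ is of class $C^2$, then $\sqrt Q$ is semismooth on $\Omega$. If $Q$ is of class $C^{3,1}$, then $\sqrt Q$ is strongly semismooth on $\Omega$.*

**Corollary 3.10** *Let $1<p\le2$. On $m$-tuples of real matrices with $n$ rows, normed by $(\sum_k\|A_k\|_{\mathcal F}^2)^{1/2}$, the mapping*

$$(A_1,\dots,A_m)\mapsto\Big(\sum_k(A_kA_k^T)^{p/2}\Big)^{1/p}$$

*is $\gamma_p$-order semismooth everywhere and has Lipschitz constant $\sqrt2\,m^{1/p-1/2}$.*

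## 4 Fischer-Burmeister Functions Associated with Symmetric Cones

We now apply the main theorem to (3). Fix primitive idempotents $c_1,\dots,c_r$ as in (1). If $\mathbb V_{ij}=\{0\}$ for all $i<j$, then $\mathcal K$ is an orthant. Hence a nonpolyhedral symmetric cone has $\mathbb V_{12}\ne\{0\}$ after renumbering. Examples are the semidefinite cones with $n\ge2$, the second order cones of dimension at least three, and the cone of the exceptional algebra of $3\times3$ octonion Hermitian matrices.

**Theorem 4.1** *For the function $\phi_p:\mathbb V\times\mathbb V\to\mathbb V$, the following results hold:*

(i) *If $1<p\le2$, then $\phi_p$ has global Lipschitz constant $\sqrt2+2^{1/p}$ and is $\gamma_p$-order semismooth everywhere. In particular, $\phi_2$ is strongly semismooth;*

(ii) *If $1<p<2$ and $\mathcal K$ is not polyhedral, then there is a point at which $\phi_p$ is not $\gamma$-order semismooth for any $\gamma>\gamma_p$;*

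(iii) *If $p>2$ and $\mathcal K$ is not polyhedral, then $\phi_p$ is not locally Lipschitz continuous.*

**Proof.** (i) Apply parts (v) and (viii) of Theorem 3.8 with $g(t)=|t|$, $Q_1(x,y)=x^2$ and $Q_2(x,y)=y^2$. For an increment $(h_1,h_2)$, we have $b_k=h_k^2$ and $\operatorname{tr}b_k=\|h_k\|^2$. So $Z$ has Lipschitz constant $2^{1/p}$, while $x+y$ has Lipschitz constant $\sqrt2$.

(ii), (iii) Choose $w\in\mathbb V_{12}$ with $\|w\|^2=2$. Then $w^2=c_1+c_2$ and $c_1\circ w=c_2\circ w=w/2$ [10, Chapter IV]. It follows that

$$\pi(t):=\cos^2t\;c_1+\sin^2t\;c_2+\sin t\cos t\;w$$

is an idempotent, and therefore

$$|\pi(t)|^p+|\pi(-t)|^p=2\cos^2t\;c_1+2\sin^2t\;c_2.$$

Consider the scalar functions

$$f_1(t):=\langle\phi_p(\pi(t),\pi(-t)),c_2\rangle=2\sin^2t-2^{1/p}|\sin t|^{2/p}$$

and

$$f_2(t):=\langle\phi_p(c_1,tc_1),c_1\rangle=1+t-(1+|t|^p)^{1/p}.$$

If $p>2$, then $f_1$ is not Lipschitz near $0$, which proves (iii). If $1<p<2$, then as $t\downarrow0$,

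$$f_1(t)-tf_1'(t)\sim2^{1/p}(2/p-1)\,t^{2/p},\qquad f_2(t)-tf_2'(t)\sim(1-1/p)\,t^p.$$

Both functions vanish at $0$. By Proposition 2.2(i), the order of semismoothness of $\phi_p$ is at most $2/p-1$ at $(c_1,c_1)$ and at most $p-1$ at $(c_1,0)$. This proves (ii). Q.E.D.

Thus, on a nonpolyhedral symmetric cone, $p=2$ is the only exponent $p>1$ for which $\phi_p$ is strongly semismooth. Adding $Q_3=\varepsilon^2e$ in the proof of (i) gives the smoothed version.

**Corollary 4.2** *For $1<p\le2$, the function*

$$(\varepsilon,x,y)\mapsto x+y-(|\varepsilon|^pe+|x|^p+|y|^p)^{1/p}$$

*is globally Lipschitz continuous and $\gamma_p$-order semismooth on $\Re\times\mathbb V\times\mathbb V$.*

## 5 Scope and Sharpness of the Main Theorem

The first example shows that Corollary 3.9 cannot be obtained by composing (2) with a smooth factor.

**Example 5.1** For $x\in\Re^3$, let

$$Q(x):=\begin{bmatrix}x_1^2+2x_3^2&-x_1x_2&-x_1x_3\\-x_1x_2&x_2^2+2x_1^2&-x_2x_3\\-x_1x_3&-x_2x_3&x_3^2+2x_2^2\end{bmatrix}.$$

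Choi [7] proved that $y^TQ(x)y$ is nonnegative but is not a sum of squares of bilinear forms. Suppose that $Q=AA^T$ near $0$, where $A$ has finitely many columns and is differentiable at $0$. Then $A(0)=0$, and

$$Q(x)=\lim_{t\to0}t^{-2}Q(tx)=(A'(0)x)(A'(0)x)^T,$$

which contradicts Choi's result. Nevertheless, $\sqrt Q$ is strongly semismooth by Corollary 3.9.

Theorem 4.1 shows that $\gamma_p$ cannot be increased for $1<p<2$. The remaining examples concern the other ingredients of Theorem 3.8.

**Example 5.2** (Smoothness of the $Q_k$.) Let $\mathbb X=\mathbb V=\Re$, $m=1$ and $g(t)=|t|$, so that $G=\sqrt{Q_1}$ for every $p$.

(i) For $0<\alpha<1$, the function $Q_1(t)=|t|^{1+\alpha}$ is of class $C^{1,\alpha}$, but $G$ is not Lipschitz near $0$.

(ii) The function $Q_1(t)=t^2(2+\sin\log|t|)^2$, with $Q_1(0)=0$, is of class $C^{1,1}$, but $G$ is not directionally differentiable at $0$.

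(iii) For $0<\gamma\le1$, the function $Q_1(t)=|t|^{2+2\gamma}$ satisfies $(H_\gamma)$ at $0$, and $G(t)=|t|^{1+\gamma}$ is semismooth there of order exactly $\gamma$. In particular, $C^{3,1}$ cannot be replaced by $C^{3,\alpha}$ with $\alpha<1$ in Corollary 3.9.

**Example 5.3** (The Lipschitz constant.) In Corollary 3.10, take $A_1=\dots=A_m=v(t):=(1,t)^T$. The value of the mapping is

$$m^{1/p}\,v(t)v(t)^T/\|v(t)\|.$$

Its derivative at $t=0$ has norm $\sqrt2\,m^{1/p}$, while the derivative of the argument has norm $\sqrt m$. Hence the constant in Theorem 3.8(v) and Corollary 3.10 is best possible for every $m$ and every $p\in(1,2]$.

**Example 5.4** (The assumptions on $g$.) Let $A$ have $n$ rows and at least $n$ columns. Replace the $i$th singular value in an SVD of $A$ by a real variable $t$. The resulting matrix $A(t)$ is affine in $t$, and $u_i^TG^{\rm mat}(A(t))u_i=g(t)$, where $u_i$ is the $i$th left singular vector. So each assumption on $g$ at the points $\sigma_i$ is already necessary for the function (2).

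## 6 Conclusions

The properties that Sun and Sun established for $g(\sqrt{AA^T})$ do not depend on the factor $A$. They follow from positivity and sufficient smoothness of the mapping under the root, in every Euclidean Jordan algebra. They also extend to $p$th roots of power sums with $1<p<2$, where the best general order of semismoothness drops to $\min\{p-1,2/p-1\}$. For $p>2$, even local Lipschitz continuity fails on every nonpolyhedral symmetric cone.
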